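# Revision Protocols in Best Response Algorithms for Potential Games on a Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—For every interaction graph, we characterize the revision sets under which the best response algorithm reaches a pure Nash equilibrium in all finite best-response or generalized ordinal potential games on that graph, however ties are broken. The revision law has a fixed support, and players who already play a best response keep their action. On the complete graph, our condition is the separability condition of Coucheney, Durand, Gaujal and Touati. On general graphs it includes their sufficient condition and can be strictly weaker. Deciding it is PSPACE-complete. The proof of necessity uses games with ties. For games with unique best responses the condition remains sufficient, also for the logit version of the algorithm at vanishing temperature, but it is not necessary on any connected graph that is not complete.**

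Keywords—Potential Games; Best Response; Interaction Graph; Simultaneous Revisions.

## I. Introduction

In a finite potential game, players who take turns playing best responses end up in a pure Nash equilibrium (NE) [1], [2]. In a network, taking turns requires coordination, and several players often revise at once. The Best Response Algorithm (BRA) may then cycle.

Coucheney, Durand, Gaujal and Touati [3] determined when this can happen if any player may influence any other. Assuming unique best responses, they proved that BRA converges in all best-response potential games if and only if the support of the revision law is *separable*: repeatedly deleting a player who is alone in some revision set eventually deletes everybody. For games with a given interaction graph, they obtained a sufficient condition by applying this test to the classes of a coloring. Later work on graphs bounds the convergence time when players wake up independently [4]. Related questions are which sequences of single updates stabilize all acyclic Boolean networks [5], and how hard it is to decide convergence for one given system [6]. To our knowledge, no necessary and sufficient condition on the revision sets was known for a general graph.

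We give such a condition, for arbitrary graphs and without assuming unique best responses. The main difficulty is necessity. Simultaneous moves in one part of a graph can keep a distant part from settling, so the obstruction need not be local.

This paper is organized as follows. Section II describes the model. Section III defines separability on a graph and proves that it characterizes convergence when ties are allowed. It also recovers the two conditions of [3]. Section IV shows that the new condition is PSPACE-complete, and Section V treats smoothed best response. Section VI gives two examples. The first lies beyond the reach of [3]. The second shows that necessity fails if only games with unique best responses are considered. We do not obtain an exact condition for that smaller class on general graphs.

## II. Potential Games on a Graph and the Revision Protocol

Let $G$ be a simple undirected graph on the set of players $\mathcal N=\{1,\dots,N\}$. We write $\Gamma(k)$ for the set of neighbors of $k$, and $\Gamma(M)=\bigcup_{k\in M}\Gamma(k)$, a set that may intersect $M$. The subgraph induced by $W$ is $G[W]$.

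A *game on $G$* has finite action sets $\mathcal A_k$, profiles $x\in\mathcal A=\prod_k\mathcal A_k$, and payoffs $u_k$ that depend only on the actions of $k$ and of her neighbors. Let
$$\mathrm{BR}_k(x)=\operatorname*{argmax}_{\alpha\in\mathcal A_k}u_k(\alpha,x_{-k}).$$
Player $k$ is *satisfied* if $x_k\in \mathrm{BR}_k(x)$. The set of unsatisfied players is $U(x)$, so $x$ is a NE exactly when $U(x)=\emptyset$.

**Definition 1 (Potential games [1], [2]).** A game is a *generalized ordinal potential game* if some $F:\mathcal A\to\mathbb R$ strictly increases along every strictly profitable unilateral deviation. It is a *BR-potential game* if some $F$ satisfies $\mathrm{BR}_k(x)=\operatorname{argmax}_\alpha F(\alpha,x_{-k})$ for all $k$ and $x$.

A *revision law* $\rho$ gives, for each profile $x$, a distribution $\rho_x$ over sets of players. We keep the following assumption from [3].

**Assumption 1 (Constant support).** All the $\rho_x$ have the same support $\mathcal S$, a family of nonempty sets that covers $\mathcal N$.

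> **Algorithm 1:** BRA($\rho$)
>
> At each round, draw a set $K$ according to $\rho_x$, where $x$ is the current profile. Simultaneously, every $k\in K\cap U(x)$ switches to an action in $\mathrm{BR}_k(x)$. All other players keep their action.

The players of $K$ are *called*, and those of $K\cap U(x)$ *move*. Two neighbors who move in the same round *collide*. The algorithm *converges* if it almost surely reaches a NE from every initial profile.

By a *tie-breaking* we mean any way of choosing among best responses, possibly depending on the past and on the set $K$ just drawn. We also consider choices that use local information only.

**Definition 2 (Local rule).** A *local rule* gives each $k\in U(x)$ an action $\sigma_k(x)\in\mathrm{BR}_k(x)$ that depends only on the actions of $k$ and of her neighbors. It *has a potential* if some $F$ satisfies $F(\sigma_k(x),x_{-k})>F(x)$ whenever $k\in U(x)$.

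If best responses are unique, there is only one local rule. It has a potential exactly when the game is a BR-potential game, and Algorithm 1 is then the algorithm studied in [3].

## III. Separability on a Graph

We keep track of a set $D$ that is known to contain all unsatisfied players, and try to reduce it to the empty set. Each reduction has a *trace* $(W,Z)$, which records the players $W$ who are called and the players $Z$ who may collide. Let $Q(W,Z)$ be the union of the connected components of $G[W]$ that do not meet $Z$.

**Definition 3 (Separability on $G$).** The *reductions* $D\to D'$ between sets of players are generated by the following rules.

- **(R0)** $D\to D$ with trace $(\emptyset,\emptyset)$.
- **(R1)** If $K\in\mathcal S$ and $M=D\cap K$, then $D\to(D\setminus K)\cup\Gamma(M)$ with trace $(K,\,M\cap\Gamma(M))$.
- **(R2)** If $D\to D'$ and $D'\to D''$, then $D\to D''$. Its trace is the componentwise union of the two traces.
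- **(R3)** If $D\to D$ with trace $(W,Z)$, then $D\to D\setminus Q(W,Z)$ with the same trace.

The family $\mathcal S$ is *separable on $G$* if $\mathcal N\to\emptyset$.

Rule (R1) describes one round. Rule (R3) says that repeating a loop long enough satisfies every component in which no collision occurs. It is modeled on the stabilization operation used for the limitedness problem of distance automata [7], [8]. The induction in Lemma 7 and the bound on nesting in Theorem 9 are also inspired by that literature.

**Theorem 4 (Convergence to NE on a graph).** *Let $G$ be a graph and let $\mathcal S$ be a family of nonempty sets covering $\mathcal N$. The following are equivalent, where $\rho$ ranges over revision laws with constant support $\mathcal S$.*

1. *$\mathcal S$ is separable on $G$.*
2. *BRA($\rho$) converges in every BR-potential game and every generalized ordinal potential game on $G$, for every tie-breaking.*
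3. *BRA($\rho$) converges in every game on $G$, for every local rule that has a potential.*

*If (1) fails, then (2) and (3) have counterexamples that depend on $G$ only, each with an initial profile from which no sequence of sets of $\mathcal S$ leads to a NE. The counterexample to (2) is a generalized ordinal potential game.*

*Proof:* We first show that (1) implies (2) and (3). We then derive a consequence of non-separability and apply it to two games.

### a) Sufficient condition

Fix a game as in (2) or (3). A move of an unsatisfied player is *allowed* if it is a best response, in case (2), or the move prescribed by the rule, in case (3). In both cases, whether a move is allowed depends only on the mover and her neighbors, and an allowed move played alone strictly increases $F$.

**Lemma 5.** *For every reduction $D\to D'$ with trace $(W,Z)$, there is a finite sequence $w$ of sets of $\mathcal S$, with union $W$, that has the following property. In every execution along $w$ that starts with $U(x)\subseteq D$, only players of $Z$ collide, and the final unsatisfied players belong to $D'$.*

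*Proof:* We use induction on the derivation. Rules (R0) and (R2) are immediate. For (R1), take the single set $K$. The movers belong to $M$. If a player is unsatisfied after the round and none of her neighbors moved, then she was unsatisfied before and was not called. This gives the claim.

For (R3), let $w$ be the sequence given by the loop $D\to D$, and repeat it $|\mathcal A|$ times. Every repetition starts and ends with $U(x)\subseteq D$. Hence no player of $Q=Q(W,Z)$ ever collides. The neighbors of $Q$ outside $Q$ are not in $W$, so they never move.

Let $y_t$ be the profile that agrees with the current profile on $Q$ and with the initial profile elsewhere. Players of $Q$ see the same actions in $y_t$ as in the current profile. Those who move in a given round are pairwise non-adjacent, so their moves can be played one at a time from $y_t$ and remain allowed. Thus $F(y_t)$ strictly increases whenever a player of $Q$ moves, which happens in fewer than $|\mathcal A|$ rounds.

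In some repetition, therefore, no player of $Q$ moves. All of them are called during that repetition, so all are satisfied, and they remain so until the end. ∎

Apply the lemma to $\mathcal N\to\emptyset$. The sequence $w$ leads from every profile to a NE, whichever allowed moves are chosen. Given the past, each block of $|w|$ rounds follows $w$ with probability at least $p^{|w|}$, where $p=\min_{x,\,K\in\mathcal S}\rho_x(K)>0$. Hence BRA($\rho$) converges.

### b) Necessary condition: charges

Define
$$b_0=0,\qquad b_r=N+(2^N+2)(b_{r-1}+1),\qquad L=b_{2N}+1 .$$
Fix any sequence $K_0,K_1,\dots$ of sets of $\mathcal S$. A *charge* is a sequence of maps $h_t:\mathcal N\to\{0,\dots,L\}$ such that $h_0(k)=L$ for every non-isolated player $k$, and:

- **(C1)** if $k\notin K_t$, then $h_{t+1}(k)\ge h_t(k)$;
- **(C2)** if $k\in K_t$ and $j\in\Gamma(k)$, then $h_{t+1}(j)\ge h_t(k)-1$;
- **(C3)** if $j,k\in K_t$ are neighbors and $h_t(j),h_t(k)>0$, then $h_{t+1}(k)=L$.

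Under the hypothesis of (C3), we say that $k$ is *recharged* in round $t$. We will prove that a charge never vanishes identically if $\mathcal S$ is not separable on $G$.

A *trail* over an interval of rounds $I=[s,t)$ is a sequence of players $c_s,\dots,c_t$ such that $c_{i+1}=c_i$ if $c_i\notin K_i$, and $c_{i+1}\in\Gamma(c_i)$ if $c_i\in K_i$. Its *height* at time $i$ is $h_i(c_i)$. Its *drop* is
$$\max_{p\le q}\big(h_p(c_p)-h_q(c_q)\big).$$
By (C1) and (C2), the height falls by at most one per round.

**Lemma 6 (Recharging a trail).** *Let $J_0,\dots,J_N$ be consecutive intervals and let $X$ be a connected set of players. Suppose that some $a\in X$ is recharged during $J_0$, and that every player of $X$ is called during each of $J_1,\dots,J_N$. Then every trail over $J_0\cup\dots\cup J_N$ that has positive heights and ends in $X$ has height at least $L-N$ at some time.*

*Proof:* Let $a$ be recharged in round $\tau\in J_0$. Put $B_{\tau+1}=\emptyset$ and, for $t>\tau$,
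$$\Phi_t=(\{a\}\cup\Gamma(B_t))\setminus B_t,\qquad B_{t+1}=B_t\cup(\Phi_t\cap K_t).$$
We claim that $h_t\ge L-|B_t|$ on $\Phi_t$. This holds at time $\tau+1$. Let $k\in\Phi_{t+1}$. If $k\in\Phi_t$, then $k\notin K_t$ and (C1) applies. Otherwise $k$ has a neighbor in $\Phi_t\cap K_t$, so $|B_{t+1}|>|B_t|$ and (C2) applies. This proves the claim. In particular, $h_t>L-N\ge0$ on $\Phi_t$.

As long as $X\not\subseteq B_t$, the set $\Phi_t$ meets $X$, because $X$ is connected and contains $a$. A player stays in $\Phi$ until she is called, and then joins $B$. So each of $J_1,\dots,J_N$ adds a player of $X$ to $B$ unless $X\subseteq B$ already. Hence $X\subseteq B$ at the end.

The trail is outside $B$ at time $\tau+1$ and inside $B$ at the end. Choose $t$ with $c_t\notin B_t$ and $c_{t+1}\in B_{t+1}$. Only called players join $B$, so $c_t\in K_t$ and $c_{t+1}$ is a neighbor of $c_t$. If $c_{t+1}\in B_t$, then $c_t\in\Phi_t$ and the height at time $t$ exceeds $L-N$. Otherwise $c_{t+1}\in\Phi_t\cap K_t$. Then $c_t$ and $c_{t+1}$ are both called with positive charge, and the height at time $t+1$ is $L$ by (C3). ∎

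For an interval $I$, let $W(I)$ be the set of players called during $I$, and $Z(I)$ the set of players recharged during $I$. The *rank* of $I$ is $|W(I)|+|Z(I)|\le2N$.

**Lemma 7 (Following a charge by reductions).** *Let $I=[s,t)$ have rank at most $r$, and let $h_s>b_r$ on a set $D$. There is a reduction $D\to D'$ with trace $(W(I),Z')$, where $Z'\subseteq Z(I)$, such that every player of $D'$ is the end of a trail over $I$ that starts in $D$ and has drop at most $b_r$.*

*Proof:* We use induction on $r$. If $r=0$, then $I$ is empty and (R0) applies. Let $I$ have rank exactly $r\ge1$, and put $W=W(I)$, $Z=Z(I)$ and $b=b_{r-1}+1$.

Cut $I$, from left to right, into pieces $I_j=[s_{j-1},s_j)$ for $1\le j\le m+1$. Each of $I_1,\dots,I_m$ is as short as possible subject to $W(I_j)=W$ and $Z(I_j)=Z$. The remainder $I_{m+1}$, possibly empty, has rank less than $r$.

*Step 1: one piece.* The conclusion of the lemma holds for each piece, with $b$ in place of $b_r$, from any set on which the charge exceeds $b$ at the start of the piece. For $I_{m+1}$ this is the induction hypothesis.

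For another piece, apply the induction hypothesis to the piece without its last round. The charge is positive on the resulting set $E$. Apply (R1) to $E$ with the set $K$ of the last round, and let $M=E\cap K$. The players of $M\cap\Gamma(M)$ are recharged in that round, so the trace is as required. Every player of $(E\setminus K)\cup\Gamma(M)$ extends one of the trails by one round, which adds at most one to its drop.

*Step 2: chaining the pieces.* Starting from $D_0=D$, we use Step 1 to build reductions $D_{j-1}\to D_j$, with one modification. The first time that a set $D_j$ with $j\le m$ equals an earlier set $D_i$, we have a loop $D_i\to D_i$ with trace $(W,Z')$, where $Z'\subseteq Z$. We then apply (R3) and replace $D_j$ by $D_j\setminus Q(W,Z')$. This new set is disjoint from $Q(W,Z)$, because $Q(W,Z)\subseteq Q(W,Z')$. If $m\ge2^N$, the modification occurs at some index $j_0\le2^N$.

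Every player of $D_j$ is the end of a concatenated trail $c$ that passes through $D_0,\dots,D_j$ at times $s_0,\dots,s_j$. Step 3 shows that $c$ has drop at most $b_r-b$. The charge on $D_j$ at time $s_j$ therefore exceeds $b$, and the construction can continue. For $j=m+1$ we obtain the lemma.

*Step 3: bounding the drop.* The heights of $c$ are positive, since in each piece the trail starts above $b$ and drops by at most $b$. Take two times $p\le q$. Once $c$ leaves $W$, it stays at the same player and its height does not decrease. We may therefore assume that $c_i\in W$ for all $i<q$. These players all lie in one component $X$ of $G[W]$.

Let $\ell\le m$ be the number of pieces whose right endpoint is smaller than $q$. If $\ell<2^N$, then $h_p(c_p)-h_q(c_q)\le2^Nb$.

If $\ell\ge2^N$, then $c_{s_{j_0}}$ belongs to $X$ but not to $Q(W,Z)$, so $X$ meets $Z$. Since $\ell\ge N+1$, Lemma 6 applies to $I_{\ell-N},\dots,I_\ell$. The trail thus has height at least $L-N$ at some time in these pieces. From that time to $q$, it runs through at most $N+2$ pieces. As heights never exceed $L$,
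$$h_p(c_p)-h_q(c_q)\le N+(N+2)b .$$
Both bounds are at most $N+(2^N+1)b=b_r-b$. ∎

Now suppose that $\mathcal S$ is not separable on $G$. Applying (R1) once with each set of $\mathcal S$ gives a reduction $\mathcal N\to D$ in which $D$ has no isolated player. Thus $h_0=L>b_{2N}$ on $D$. For every $t$, Lemma 7 gives a reduction $D\to D'$ with $h_t>0$ on $D'$. Non-separability forces $D'\neq\emptyset$. We have proved:

> $(\ast)$ If $\mathcal S$ is not separable on $G$, then for every charge and every $t$, some player has $h_t(k)>0$.

### c) Necessary condition: two games

It remains to build games whose executions, along any sequence of revision sets, carry a charge that is positive exactly at the unsatisfied players. By $(\ast)$, such executions never reach a NE. In both games, isolated players have a single action and zero charge.

*A counterexample to (2).* For each walk $\omega=(k_0,\dots,k_r)$ in $G$ of length $1\le r\le L+1$, player $k_0$ owns a register $x_\omega$. This indexing follows the views used in anonymous networks [9]. Registers hold symbols from a finite alphabet with more symbols than there are registers. An action of a player assigns a symbol to each of her registers.

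An edge $kj$ is *broken* if $x_{(k,j)}\ne x_{(j,k)}$. For $r\ge2$, the *source* of $\omega$ is the register $(k_1,\dots,k_r)$, which belongs to a neighbor. The register $\omega$ is *stale* if it differs from its source. Player $k$ gets payoff 1 if one of her edges is broken or if none of her registers is stale, and payoff 0 otherwise. This is a game on $G$. A player can always get 1 by copying her sources, so she is satisfied exactly when her payoff is 1.

Let $n_r$ be the number of stale registers of length $r$. Consider a strictly profitable deviation of a player $k$. None of her edges is broken beforehand.

- If she changes a register of length one, the number of broken edges increases.
- Otherwise she changes exactly her stale registers, by copying their sources. If $r$ is the least length of these registers, then $n_2,\dots,n_{r-1}$ are unchanged and $n_r$ decreases.

The vector $(\text{number of broken edges},-n_2,\dots,-n_{L+1})$ therefore increases lexicographically. So the game is a generalized ordinal potential game.

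Initially, all registers of length one hold one symbol and all other registers hold a second symbol. Ties are broken as follows. A mover copies all her sources. If two neighbors $k$ and $j$ collide, they also write in $x_{(k,j)}$ and $x_{(j,k)}$ the first symbol that is absent from the current profile. Other registers of length one are left unchanged. These moves are best responses, and no edge is ever broken.

For the analysis, give dates $0$ and $-1$ to the first and second initial symbols, and date $t+1$ to a new symbol written in round $t$. Copying preserves the date. By induction on time:

- two registers of the current profile hold the same symbol exactly when they have the same date;
- the date of a register never decreases, and never exceeds the date of its source.

Let $h_t(k)=L+2-r$, where $r$ is the least length of a stale register of $k$, and let $h_t(k)=0$ if she has none. Then $h_t(k)>0$ exactly when $k$ is unsatisfied, and $h_0(k)=L$ if $k$ is not isolated. We check the three conditions.

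- (C1) A stale register stays stale while its owner is not called.
- (C2) Let $k\in K_t$ and $h_t(k)\ge2$, the other cases being trivial. Her shortest stale register $\omega$ has length at most $L$, and its date strictly increases in this round. Afterwards, the register $(j,\omega)$ of a neighbor $j$ has at most the old date of $\omega$. So it is stale, and $h_{t+1}(j)\ge h_t(k)-1$.
- (C3) If $k$ and $j$ collide, then $(j,k)$ gets date $t+1$ while $(k,j,k)$ has date at most $t$. So $h_{t+1}(k)=L$.

*A counterexample to (3).* An action of $k$ consists of a pair $(a_{kj},\ell_{kj})\in\mathbb Z_7\times\{0,\dots,L\}$ for each neighbor $j$. Let $P=\{1,2,4\}$, so that $P$, $\{0\}$ and $-P$ partition $\mathbb Z_7$. Put $\delta_{kj}=a_{kj}-a_{jk}$ and
$$e_{kj}=\begin{cases}0&\text{if }\delta_{kj}\in P,\\ L&\text{if }\delta_{kj}=0,\\ \ell_{jk}&\text{if }\delta_{kj}\in-P,\end{cases}\qquad h(k)=\max_{j\in\Gamma(k)}e_{kj}.$$
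Player $k$ gets payoff 1 if $h(k)=0$, and 0 otherwise.

Define $g:\mathbb Z_7\to P$ by $g(\delta)=2\delta$ on $P$, $g(\delta)=-\delta$ on $-P$, and $g(0)=1$. A player $k$ with $h(k)>0$ moves by setting, for every neighbor $j$,
$$a_{kj}:=a_{jk}+g(\delta_{kj}),\qquad \ell_{kj}:=\max\big(e_{jk},\,h(k)-1\big).$$

If $k$ moves and $j$ does not, then $e_{kj}$ becomes $0$ and $e_{jk}$ becomes $\max(e_{jk},h(k)-1)$. So the move is a best response, the unsatisfied players are those with $h(k)>0$, and we have defined a local rule. When $k$ moves alone, her charge falls to $0$ and the charge of each neighbor $j$ becomes $\max(h(j),h(k)-1)$. Hence $F=-\sum_k(N+1)^{h(k)}$ is a potential for this rule.

If $k$ and $j$ both move, then $\delta=\delta_{kj}$ becomes $g(\delta)-g(-\delta)-\delta$. This is $0$ in each of the three cases, so $e_{kj}$ and $e_{jk}$ both become $L$. These update rules give (C1)–(C3). Starting with all $a_{kj}=0$ gives $h_0=L$ at non-isolated players.

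This completes the proof of Theorem 4. ∎

Separability on $G$ lies between two simple conditions.

**Corollary 8 (Elimination tests).** *Consider the following properties.*

- *(A) Every nonempty $U\subseteq\mathcal N$ meets some $K\in\mathcal S$ in a nonempty independent set.*
- *(B) For every nonempty $U\subseteq\mathcal N$, some graph $G[K\cap U]$ with $K\in\mathcal S$ has an isolated vertex.*

*Property (A) implies separability on $G$, which implies (B). The three are equivalent if every $G[K]$ with $K\in\mathcal S$ is complete multipartite or edgeless.*

*Proof:* Assume (A). In the first game above, always call a set that meets $U(x)$ in a nonempty independent set. The resulting moves can be played one at a time, so the potential increases until a NE is reached. By the last part of Theorem 4, $\mathcal S$ is separable on $G$.

Suppose that (B) fails for $U$. By induction on the derivation, every reduction $D\to D'$ with $U\subseteq D$ satisfies $U\subseteq D'$ and $U\cap W\subseteq Z$. Indeed, in (R1) every player of $U\cap K$ has a neighbor in $U\cap K\subseteq M$, and (R3) removes only players of $W\setminus Z$. Hence $\mathcal N\to\emptyset$ is impossible.

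Finally, an induced subgraph of a complete multipartite graph has no edges if it has an isolated vertex. ∎

Property (A) can be tested greedily. While some set of $\mathcal S$ is nonempty and independent, delete its players from all sets. If this deletes everybody, then for any nonempty $U$, the first set used that meets $U$ witnesses (A). Otherwise the remaining players violate (A).

On the complete graph, this is the elimination process of [3]. Separability on $G$ then coincides with separability in their sense, and their counterexample shows that ties are not needed for necessity in this case. Their coloring condition [3, Definition 5] is the case of (A) in which one color class is deleted at a time. Corollary 8 also shows that the greedy test is exact on every graph when revision sets have at most two players.

## IV. Complexity of Separability

In general, no polynomial-time test can replace Definition 3 unless P = PSPACE.

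**Theorem 9 (PSPACE-completeness).** *Given a graph $G$ and a list $\mathcal S$ of revision sets, deciding whether $\mathcal S$ is separable on $G$ is PSPACE-complete.*

*Proof:* *a) Membership.* A derivation is a chain of (R1) and (R3) steps, and the loop of each (R3) step is again such a chain. Take a derivation of $\mathcal N\to\emptyset$ with as few uses of (R3) as possible.

Suppose that a loop $D\to D$ with trace $(W,Z)$ has in its chain an (R3) step with the same trace. After that step, the current set misses $Q=Q(W,Z)$. No later step of the loop puts a player of $Q$ back, because all neighbors of $Q$ in $W$ belong to $Q$. So $D\cap Q=\emptyset$, and the outer (R3) step can be replaced by its loop. This contradicts minimality.

Hence $|W|+|Z|$ strictly decreases with nesting, and loops are nested to depth at most $2N+1$. A nondeterministic machine can guess the derivation while storing, for each open loop, its initial set, its current set and its trace so far. Savitch's theorem [10] gives membership in PSPACE.

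*b) Hardness.* Consider variables with disjoint finite domains $V_1,\dots,V_m$. A *configuration* is a set containing one value of each variable. An *instruction* gives, for some of the variables, an old value and a different new value. It applies when all its old values are present, and replaces them by the new ones.

Deciding whether a configuration $\beta$ is reachable from a configuration $\alpha$ is PSPACE-hard. To see this, take a polynomial-space Turing machine whose head moves at every step and which has a unique accepting configuration. Use one variable per cell, holding the symbol and, if the head is there, the state.

We build $G$ as follows. Each $V_i$ is a clique of players. Each value $v$ forms a triangle with two new players $p_v,p'_v$. There are two further players: $z$ is adjacent to everybody else, and $z'$ is adjacent only to $z$. The family $\mathcal S$ consists of:

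- the set $\alpha$;
- for each instruction, the set made of its old values, its new values, and $p_v,p'_v$ for each old value $v$;
- the set $\beta\cup\{z\}$;
- the sets $\{k,z,z'\}$ for $k\notin\{z,z'\}$.

Suppose that $\beta$ is reachable. Calling $\alpha$ gives $\mathcal N\to\mathcal N\setminus\alpha$. If an instruction turns $\gamma$ into $\gamma'$, its set gives $\mathcal N\setminus\gamma\to\mathcal N\setminus\gamma'$. So we reach $\mathcal N\setminus\beta$, and calling $\beta\cup\{z\}$ then gives $\mathcal N\setminus\{z\}$. Calling $\{k,z,z'\}$ twice gives
$$\mathcal N\setminus\{z\}\to\mathcal N\setminus\{k,z'\}\to\mathcal N\setminus\{z\}$$
without collision. Doing this for every $k$ yields a loop with trace $(\mathcal N,\emptyset)$, and (R3) leads to $\emptyset$.

Suppose now that $\beta$ is not reachable. Call $D$ *regular* if its complement $C$ consists only of values, at most one per variable, and is a reachable configuration whenever it has a value of every variable. The set $\mathcal N$ is regular and $\emptyset$ is not. Rule (R1) preserves regularity:

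- Calling $\alpha$ makes the complement equal to $\alpha$.
- When the set of an instruction is called, $p_v$ and $p'_v$ collide for each old value $v$, so $v,p_v,p'_v$ are in $D$ afterwards. If $v$ was in $C$, the new value replaces it. Otherwise $v$ moves, and its variable is left with no value in $C$. Other variables are unaffected.
- When a set containing $z$ is called, $z$ collides, either with $z'$ or with a value in $\beta\setminus C$. The result is $\mathcal N$.

It remains to show that (R3) removes nothing from a regular set. By induction on nesting, we may assume that its loop consists of (R1) steps. If $z\in W$, then $G[W]$ is connected and $z\in Z$, so $Q(W,Z)=\emptyset$.

If $z\notin W$, the components of $G[W]$ correspond to variables. A variable affected by an instruction of the loop has a colliding pair $p_v,p'_v$ in its component. Any other component is a single value of $\alpha$. That value leaves the current set when $\alpha$ is called, and does not return because it has no neighbor in $W$. So it is not in $D$.

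Thus all sets to which $\mathcal N$ reduces are regular, and $\mathcal S$ is not separable on $G$. ∎

## V. Extension to Smoothed Best Response

In the logit version of the algorithm [11], each called player $k$ draws an action $\alpha$ with probability proportional to $\exp(\theta u_k(\alpha,x_{-k}))$. The next statement extends [3, Theorem 9] from the coloring condition to separability on $G$.

**Corollary 10 (Convergence to NE at low temperature).** *Consider a BR-potential game on $G$ with unique best responses, and a revision law whose support is separable on $G$. As $\theta\to\infty$, the stationary probability of every profile that is not a NE tends to $0$.*

*Proof:* Since best responses are unique, the transition matrix of the logit algorithm tends to that of BRA($\rho$). Every limit point of its stationary distributions is therefore stationary for BRA($\rho$), and gives no mass to transient profiles. By Theorem 4, all profiles other than the NE are transient. ∎

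## VI. Examples

Example 1 shows that Theorem 4 gives convergence for new protocols even when best responses are unique. Example 2 shows that its necessary part needs ties on every connected graph that is not complete.

**Example 1 (Convergence with no independent revision set).** Let $G$ be the path $1-2-3-4$, and let $\mathcal S$ consist of $K=\{1,2,4\}$ and $K'=\{1,3,4\}$. Both sets contain an edge, so property (A) fails, and so does the coloring condition of [3]. However, (R1) gives
$$\mathcal N\xrightarrow{K}\{1,2,3\}\xrightarrow{K'}\{2,4\}\xrightarrow{K}\{1,3\}\xrightarrow{K'}\{2,4\}.$$
The last two steps form a loop with trace $(\mathcal N,\emptyset)$, so $\{2,4\}\to\emptyset$ by (R3). Hence BRA($\rho$) converges in all the games on this path covered by Theorem 4.

**Example 2 (Ties are needed for necessity).** Let $G$ be connected but not complete, and let $\mathcal S$ be its set of edges. Property (B) fails for $U=\mathcal N$, so $\mathcal S$ is not separable on $G$. Nevertheless, BRA($\rho$) converges in every BR-potential game on $G$ with unique best responses.

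To see this, take a walk $j_0,\dots,j_m$ and call its edges in order. A unique best response does not depend on the player's own action. So, by induction on $m$, the resulting profile agrees, except possibly at $j_m$, with the profile obtained when $j_0,\dots,j_{m-1}$ revise one at a time.

Choose a walk that tours all players $|\mathcal A|$ times and then ends at a player $j_m$ who has a non-neighbor $i\ne j_m$. The one-at-a-time profile is then a NE, so $i$ is satisfied in the actual profile.

Next, call the edges of a walk that starts at $i$ and again tours all players $|\mathcal A|$ times. The first player of each edge is satisfied when the edge is called. Only the second can move, and she is satisfied afterwards. Players therefore revise one at a time and reach a NE. Since a NE is reachable from every profile, the algorithm converges.

An exact condition on general graphs for games with unique best responses must therefore account for more than Definition 3. Finding it remains open.
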